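# EVALUATING INFLUENCE DIAGRAMS WITH FEW HIDDEN STATES FASTER THAN THEIR DECISION TREES

Claude

*Autonomous unpublished manuscript*

Every regular influence diagram can be evaluated by node removal and arc reversal, but the tables may grow to the size $N$ of the decision tree. This happens even when the unobserved variables that link past and future have only $k$ joint states. We develop an exact, deterministic algorithm that avoids these tables. For fixed $k$ it runs in time $N^{1-c/(k\log k)}$, where $c>0$ is an absolute constant. If the decisions have $N^{o(1)}$ combinations of alternatives, the time is $N^{1-1/k+\varepsilon}$ for any fixed $\varepsilon>0$. These bounds omit factors polynomial in the input length and in the number of joint states of the observed variables that link past and future. Under the Strong Exponential Time Hypothesis, the exponent $1-1/k$ cannot be lowered for any $k\ge2$. For diagrams with bounded treewidth and bounded domains, observed in any order, the time is $N/2^{\Omega(\sqrt{\log N})}$ up to polynomial factors, and the same hypothesis excludes saving a fixed power of $N$.

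---

Shachter (1986) proved that the maximal expected utility and an optimal policy of any oriented, regular influence diagram can be found by removing its nodes one at a time. The procedure is efficient when old observations become irrelevant. When they all bear on a variable that is never observed, they stay relevant. The value node then acquires a table with one entry for each of the $N$ histories of observations and decisions.

Later exact methods meet the same difficulty. Variable elimination and strong junction trees (Shenoy 1992, Jensen, Jensen and Dittmer 1994) build the same table. Methods for limited memory diagrams (Lauritzen and Nilsson 2001) and integer programs (Parmentier et al. 2020, Terho et al. 2026) list the information states of each decision. The closest earlier work is that of Hansen, Shi and Khaled (2016) and Hansen (2021). They extend node removal with the piecewise linear value functions of Smallwood and Sondik (1973). This often helps, but the number of linear pieces can itself exceed $N$. We know of no earlier worst-case bound $N^{1-\delta}$ for multistage diagrams with an arbitrary fixed number of hidden states.

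This paper proves such a bound, and it determines the best exponent, subject to a standard hypothesis, when there are few combinations of alternatives. The new reduction removes a whole block of observations and decisions at once. It converts the block into a search tree over beliefs, and earlier histories look up their values in that tree.

The tools come from several places. Balancing the two ends of a search is the idea of Horowitz and Sahni (1974). Subdividing space by a sample of hyperplanes is due to Clarkson (1987) and Haussler and Welzl (1987). Weighting nested comparisons by their depth is Cole's (1987) refinement of the parametric search of Megiddo (1983); see Agarwala and Fernández-Baca (1996) for several dimensions. Parametric search follows one unknown point. We use the weights to bound a search tree that serves all points, and derive from it the evaluation bounds.

Section 1 gives two examples. Section 2 defines the diagrams and the separations that the algorithm uses. Section 3 develops the transformations, and Section 4 assembles the algorithm and proves the main result, Theorem 3. Section 5 proves the lower bounds. Section 6 states what remains open.

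## 1. Examples

Consider a wildcatter whose site is dry, wet or soaking. He receives $n$ binary readings, conditionally independent given the state of the site. At a fixed number of points he may change instruments, which affects his costs and the later readings. Finally he decides whether to drill. Every reading is relevant to that decision, so node removal builds a table with about $2^n$ entries.

The early readings affect the rest of the problem only through a belief on three states, which is a point in a triangle. If drilling were the only decision, each sequence of late readings would give one line in the triangle, separating "drill" from "do not drill." Standard point location among these lines would then serve all the early histories. With several decisions, the boundaries for the earlier ones bend, and their positions depend on how the later ones are resolved. The algorithm below handles this nesting and evaluates the problem in time $2^{(2/3+\varepsilon)n}$, up to polynomial factors.

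As a second example, consider a machine with $k$ unobserved conditions, which is inspected and then serviced in every period. Here the number of decisions grows with the horizon. The algorithm still saves a fixed power of $N$, though for $k\ge3$ the power we can prove is smaller.

## 2. Formal Definitions

An influence diagram is an acyclic directed graph with chance nodes, decision nodes and a value node $v$ that has no successors. Each chance or decision node $i$ has an explicitly listed finite set $\Omega_i$ of at least two values. For a set $J$ of nodes, $\Omega_J$ is the product of their sets. Chance node $i$ has a conditional probability table $\pi_i$, and $v$ has a utility table $U$. All entries are rational. In the algorithm we assume $U\ge0$, since adding a constant does not change the optimal policies.

Throughout, the diagram is *regular*, meaning that a directed path contains all the decisions, and its "no forgetting" arcs are present. We assume there is at least one decision. Arcs into decisions are *informational*, and all other arcs are *conditional*.

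The decisions and their direct predecessors are *visible*. The other chance nodes are *hidden*. Number the visible nodes $1,\dots,n$ so that those before each decision are exactly its direct predecessors, and put

$$N=\prod_{i=1}^n|\Omega_i|,\qquad P=\prod_{i\text{ a decision}}|\Omega_i|.$$

To *evaluate* the diagram is to compute the maximal expected utility exactly, together with a stored optimal policy that returns its choice for any history in polynomial time. Logarithms are to base 2.

For an assignment $x$ to the visible nodes, let $w(x)$ be the sum of $U\prod_i\pi_i$ over all assignments to the hidden nodes. The following form of dynamic programming is well known (Shenoy 1992).

**Proposition 1. Rollback.** *Put $V(x_1,\dots,x_n)=w(x)$. Obtain $V(x_1,\dots,x_{i-1})$ from $V(x_1,\dots,x_i)$ by summing over $x_i$ if $i$ is a chance node and maximizing if it is a decision. Then $V(\,)$ is the maximal expected utility, and the maximizing alternatives form an optimal policy.*

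**Proof.** Under a policy, a full assignment has probability $\prod_i\pi_i$ if its decisions follow the policy, and probability zero otherwise. The expected utility is therefore the sum of $w(x)$ over those $x$ that follow the policy. Since nothing is forgotten, a policy is a free choice of an alternative after each history. Backward induction on $i$ gives the result. ∎

The *dependency graph* $\Gamma$ joins two chance or decision nodes when they occur together in some $\pi_i$ or in $U$. It ignores informational arcs. The *treewidth* of the diagram is that of $\Gamma$.

An *inference* is the computation of a sum, over the values of some hidden nodes, of a product of some of the tables, with all other variables fixed.

A *split of order $k$* consists of a partition $(Y,S,T)$ of the visible nodes and a set $Z$ of nodes disjoint from $Y$, such that

1. $T$ is a final segment of $1,\dots,n$;
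2. every path in $\Gamma$ from $S$ to $T$ meets $Y\cup Z$, possibly at an endpoint; and
3. $|\Omega_Z|\le k$.

**Proposition 2. Factoring at a Split.** *For a split of order $k$ there are nonnegative vectors $a(x_Y,x_S)$ and $b(x_Y,x_T)$ in $\mathbb R^k$, each computable by at most $k$ inferences, such that*

$$w(x)=a(x_Y,x_S)\cdot b(x_Y,x_T).$$

**Proof.** Delete $Y\cup Z$ from $\Gamma$. Let $L$ be the union of the components that meet $S$, and let $R$ be the union of the others. Then $L$ misses $T$, $R$ misses $S$, and no table involves both $L$ and $R$.

Fix $z\in\Omega_Z$. Let $a_z$ be the product of the tables that involve $L$, summed over the hidden nodes in $L$. Let $b_z$ be the product of the other tables, summed over the hidden nodes in $R$. Set $a_z=0$ if $z$ disagrees with $x_S$, and $b_z=0$ if it disagrees with $x_T$. Then $\sum_z a_zb_z=w(x)$. Pad with zeros if $|\Omega_Z|<k$. ∎

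Now suppose the diagram comes with a list of all its nodes, ending in $v$, in which every arc points forward and the visible nodes appear in the order $1,\dots,n$. The *frontier* at a point in the list is the set of earlier nodes with a conditional arc to a later node. The diagram is a *$k$-state diagram* if the hidden nodes in each frontier have at most $k$ joint values. Let $\kappa$ be the largest number of joint values of the visible nodes in a frontier. Both examples in Section 1 are of this kind, with $\kappa$ bounded.

Each frontier gives a split of order $k$. Take $Z$ and $Y$ to be its hidden and visible parts, $T$ the later visible nodes, and $S$ the remaining visible nodes. An edge of $\Gamma$ between an earlier and a later node comes from the table of a later node, so its earlier end is in the frontier. An inference takes polynomial time, by a sweep along the list that keeps at most $k$ partial sums.

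The notation $O^*$ omits factors polynomial in the input length and, for $k$-state diagrams, in $\kappa$.

## 3. Transformations to the Value Function

In this section $k\ge2$ and an integer $t\ge4$ are fixed, and constants in operation counts may depend on both. Let $B=\{a\in\mathbb R^k:a\ge0,\ \sum_z a_z=1\}$ be the simplex of beliefs.

An *expression* is defined recursively as

$$F=\ell+\sum_{j=1}^{r}\max(F_j',F_j''),\qquad r\ge0,$$

where $\ell$ is a linear form on $\mathbb R^k$ and the $F_j'$ and $F_j''$ are expressions. Each occurrence of max is a *comparison*. Its *depth* is the number of other comparisons that enclose it. The *height* of $F$ is the length of its longest chain of nested comparisons.

A comparison is *ready* if neither argument contains a comparison. Its *test* is then the difference of its two arguments. A linear form *crosses* a set if it is positive at one point of the set and negative at another. A ready comparison can be resolved on any set that its test does not cross.

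We use two published results about a finite set with a family of subsets, called ranges. Let $r\ge2$.

* If the ranges have Vapnik–Chervonenkis dimension at most $D$, then some subset of size $O(Dr\log(Dr))$ meets every range that holds more than a fraction $1/r$ of the elements. The constant is absolute (Haussler and Welzl 1987).
* Suppose the ranges induced on any $j$ elements can be listed in time bounded by a fixed polynomial in $j$. For fixed $r$, a deterministic linear-time algorithm finds a subset of bounded size in which every range has the same relative frequency as in the whole set, to within $1/r$ (Matoušek 1995).

The next proposition is the standard cutting construction. We prove it because its dependence on $k$ enters the exponent. Put

$$M=\lceil c_0k^3t\log(kt)\rceil^{k-1},$$

where $c_0\ge1$ is a sufficiently large absolute constant.

**Proposition 3. Covering the Beliefs.** *Given a list of $W$ linear forms, possibly with repetitions, one can find in $O(W)$ operations at most $M$ closed simplices that cover $B$, each crossed by at most $W/t$ forms in the list.*

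**Proof.** For $p,p'\in B$, let the range $R(p,p')$ consist of the forms with $\ell(p)>0>\ell(p')$. It is cut out by two homogeneous halfspaces in $\mathbb R^k$. By Sauer's lemma, these ranges induce at most $(ej/k)^{2k}$ subsets on $j\ge k$ forms, so their dimension is less than $10k$. For fixed $k$ they can be listed in polynomial time from the sign patterns of the forms on $B$.

Put $r=k^2t$. Find a bounded subset that approximates all frequencies to within $1/(2r)$. Inside it, find by exhaustive search a smallest set $E$ that meets every range of frequency greater than $1/(2r)$. Then $|E|=O(k^3t\log(kt))$, with an absolute constant, and any range that misses $E$ holds at most $W/r$ of the original forms.

Cut $B$ along the zero sets of the forms in $E$ that cross it, and take the barycentric subdivision of each resulting cell. Its full-dimensional simplices correspond to chains of faces $K_0\subset\dots\subset K_{k-1}$ with $\dim K_j=j$.

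To count the chains, use the cutting hyperplanes and the $k$ facet hyperplanes of $B$. For each $j\ge1$, record one that contains $K_{j-1}$ but not $K_j$, and the side on which $K_j$ lies. Working downward in $j$, this record determines all the affine hulls, and hence the vertex $K_0$. Working upward, it determines each $K_j$, since within its affine hull only one cell adjoins $K_{j-1}$ on a given side. There are thus at most $(2(|E|+k))^{k-1}\le M$ simplices.

No form in $E$ crosses one of these simplices. A form that does cross it lies in $R(p,p')$ for two of its vertices. There are fewer than $k^2$ such ranges, and each misses $E$. Together they hold at most $k^2W/r=W/t$ forms. ∎

For a simplex $\Delta$, let $F|\Delta$ be the expression obtained as follows. Replace each comparison that is ready in $F$, and whose test does not cross $\Delta$, by an argument that is largest throughout $\Delta$. Then collect the linear terms. Other comparisons may become ready as a result. To account for them, define the *load*

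$$\lambda(F)=\sum_{c\text{ ready in }F}t^{\operatorname{depth}(c)}.$$

Every comparison is ready or encloses a ready one, and $j+1\le t^j$ for $j\ge0$. Hence $F$ has at most $\lambda(F)$ comparisons. In particular, an expression of load zero is a linear form.

**Proposition 4. Comparison Removal.** *If $\lambda(F)>0$, one can find in $O(\lambda(F))$ operations at most $M$ simplices $\Delta$ covering $B$, and the expressions $F|\Delta$, such that $\lambda(F|\Delta)\le2\lambda(F)/t$ for each of them.*

**Proof.** Apply Proposition 3 to a list with $t^{\operatorname{depth}(c)}$ copies of the test of each ready comparison $c$. Fix one of the simplices. The surviving comparisons keep their depths. Those that were already ready have tests that cross $\Delta$, so they contribute at most $\lambda(F)/t$.

A newly ready comparison of depth $j$ directly enclosed a comparison of depth $j+1$ that was ready in $F$. Distinct newly ready comparisons enclosed distinct ones. They therefore contribute at most another $\lambda(F)/t$. ∎

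Define

$$\beta(t)=\frac{\log M}{\log(t/2)}.$$

Then $\beta(t)\ge1$, and for an absolute constant $c_1$,

$$\beta(4)\le c_1k\log k,\qquad \lim_{t\to\infty}\beta(t)=k-1. \tag{1}$$

**Theorem 1. Conversion to a Search Tree.** *Let $F$ have $g\ge1$ comparisons and height $h$, and put $W=gt^h$. In $O(W^{\beta(t)})$ operations, $F$ can be converted into a search tree with at most $MW^{\beta(t)}$ leaves, each holding a linear form. For any $a\ge0$, the tree gives $F(a)$ in $O(\log W)$ operations. It gives a largest argument at $a$ of any specified comparison in $O(\log^2W)$ operations.*

**Proof.** Place $F$ at the root. Expand each node of positive load by Proposition 4. At each child, store its simplex and a sorted record of the comparisons just resolved, with their outcomes.

Level $i$ has at most $M^i$ nodes, each of load at most $W(2/t)^i$. Loads are integers, so nodes are expanded only at levels $i\le i^*=\log W/\log(t/2)$. Since $2M/t\ge2$, the work is of order

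$$\sum_{0\le i\le i^*}W(2M/t)^i\le2M^{i^*}=2W^{\beta(t)}.$$

There are at most $M^{i^*+1}$ leaves.

If $a=0$, every value is zero. Otherwise scale $a$ into $B$, which changes the outcome of no comparison. Descend from the root, always to a child whose simplex contains the scaled point. Each replacement on this path preserves the value at $a$ of every enclosing expression. The form at the leaf therefore gives $F(a)$. Every comparison is resolved exactly once on the path, and its outcome is found by searching the $O(\log W)$ records there. ∎

The limit $k-1$ in (1) cannot be lowered. A sum of $g$ terms $\max(0,\ell_j)$ can have on the order of $g^{k-1}$ linear pieces on $B$.

For two states, convexity removes the dependence on $t^h$. The count used here is familiar; see, for example, Hrubeš and Yehudayoff (2021).

**Proposition 5. Two States.** *If $k=2$, an expression with $g\ge1$ comparisons and height $h$ can be processed in $O(gh\log(2g))$ operations so that both queries of Theorem 1 take $O(\log(2g))$ operations.*

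**Proof.** Here $B$ is a segment, and every expression is convex and piecewise linear on it. A sum has no more breakpoints than its terms have together. A maximum of two convex functions has no more pieces than they have together. Hence an expression with $g'$ comparisons has at most $g'$ breakpoints.

Compute the breakpoints from the inside out by sorting and merging. For each comparison, store the intervals on which each argument wins. Each depth involves $O(g)$ breakpoints, and queries are answered by binary search. ∎

## 4. The Algorithm

The algorithm divides the final part of the decision tree into blocks of at most $\sigma$ leaves. Once the nodes in $Y$ are fixed, one search tree for a block serves every assignment to $S$.

**Theorem 2. Block Removal.** *Fix $k\ge2$ and an integer $t\ge4$. Suppose a regular influence diagram is given with a split of order $k$. Let $1<\sigma\le|\Omega_T|$, and assume either that*

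$$\left(\sigma\min(\sigma,P)^{2\log t}\right)^{\beta(t)}\le|\Omega_S|, \tag{2}$$

*or that $k=2$ and $\sigma\le|\Omega_S|$. Then the diagram can be evaluated with $O(N/\sigma)$ inferences and $O((N/\sigma)\log^2N)$ further operations, on numbers of polynomial length.*

**Proof.** In either case $\sigma\le|\Omega_S|$. The number of vectors in Proposition 2 is $N/|\Omega_T|+N/|\Omega_S|\le2N/\sigma$. Compute and store them all.

Let $j$ be the last index with $\prod_{i\ge j}|\Omega_i|\ge\sigma$, and put $\rho=\prod_{i>j}|\Omega_i|$. Then $j\in T$ and $\rho<\sigma$. Divide $\Omega_j$ into as few groups as possible of at most $\lfloor\sigma/\rho\rfloor$ values each. The number of groups is at most

$$2\rho|\Omega_j|/\sigma+1\le3\rho|\Omega_j|/\sigma.$$

A *block* is specified by an assignment to the nodes of $T$ before $j$ and one group. Its leaves are the assignments $x_T$ that extend the assignment and have $x_j$ in the group. There are at most $3|\Omega_T|/\sigma$ blocks, each with at most $\sigma$ leaves.

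Fix $x_Y$ and a block. Put the form $a\mapsto a\cdot b(x_Y,x_T)$ at each leaf. Roll the block back symbolically, writing each maximization as a balanced binary tree of comparisons. This gives an expression $F$ with fewer than $\sigma$ comparisons. By Proposition 2, the value of the block under any $x_S$ is $F(a(x_Y,x_S))$.

A choice among $A$ alternatives adds $\lceil\log A\rceil\le2\log A$ to the height. Along a path in the block, the product of these numbers $A$ is at most $\min(\sigma,P)$. Thus $h\le2\log\min(\sigma,P)$.

Under (2), Theorem 1 converts $F$ in $O(|\Omega_S|)$ operations. In the other case, Proposition 5 takes $O(|\Omega_S|\log^2N)$. The queries for all $x_S$ take $O(|\Omega_S|\log N)$ more. Summing over $x_Y$ and the blocks gives $O((N/\sigma)\log^2N)$.

Combine the values of the groups by summation or maximization, according to the type of node $j$. This gives every $V(x_1,\dots,x_{j-1})$. There are at most $N/\sigma$ of these values, and Proposition 1 finishes the computation in $O(N/\sigma)$ operations.

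The optimal choices before node $j$ are stored in tables, as is the best group if $j$ is a decision. Any remaining choice is made by querying the comparisons for that decision in the appropriate block.

Finally, each linear form is a sum or difference of at most $N$ stored vectors. The product of the denominators in the input is a common denominator for all of them. The vertices of the simplices are averages of boundedly many solutions of $k\times k$ linear systems in these forms. All numbers therefore have polynomial length. ∎

The steps can be summarized as follows.

```
DEFINE PROCEDURE BLOCKEVAL (split, σ) TO BE
  BEGIN
    compute the vectors a and b
    FOR each assignment to Y and each block DO
      BEGIN
        roll the block back into an expression
        convert the expression into a search structure
        FOR each assignment to S DO
          look up the value of the block at a
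      END
    combine the groups
    roll back the remaining nodes
  END
```

**Theorem 3. Evaluation of $k$-State Diagrams.** *Fix $k\ge2$. Every regular $k$-state diagram can be evaluated, exactly and deterministically, within each of the following times:*

*(a) $O^*(N^{1-c/(k\log k)})$, where $c>0$ is an absolute constant;*

*(b) $O^*(P^{\gamma}N^{1-1/k+\varepsilon})$ for any fixed $\varepsilon>0$, where $\gamma$ depends only on $k$ and $\varepsilon$;*

*(c) $O^*(N^{1/2})$, if $k=2$.*

**Proof.** In each case there are constants $\alpha\ge1$ and $\gamma\ge0$ such that Theorem 2 applies whenever

$$1<\sigma\le|\Omega_T|\quad\text{and}\quad(\sigma P^\gamma)^\alpha\le|\Omega_S|. \tag{3}$$

For (a), take $t=4$, $\alpha=5\beta(4)$ and $\gamma=0$. For (b), use (1) to choose $t$ with $\beta(t)\le k-1+\varepsilon$, and take $\alpha=\beta(t)$ and $\gamma=2\log t$. For (c), take $\alpha=1$ and $\gamma=0$.

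Let $T$ be the shortest final segment with $|\Omega_T|\ge N^{1/(\alpha+1)}$, and split at the frontier just before its first node. With $A=\max_i|\Omega_i|$, we have $|\Omega_T|\le AN^{1/(\alpha+1)}$. Hence

$$|\Omega_S|\ge N^{\alpha/(\alpha+1)}/(\kappa A).$$

Put $\sigma=N^{1/(\alpha+1)}/(\kappa AP^\gamma)$. If $\sigma>1$, then (3) holds and we use Theorem 2. Otherwise we use Proposition 1. Either way the time is

$$O^*(N/\sigma)=O^*\!\left(P^\gamma N^{1-1/(\alpha+1)}\right).$$

Substituting the three values of $\alpha$ and using (1) gives the result. ∎

A split need not come from a frontier. The algorithm therefore also applies when the order of observation is unrelated to the structure of $\Gamma$.

**Corollary 1. Any Order of Observation.** *Fix $\theta$ and $s$. There is a constant $c'>0$ such that every regular influence diagram of treewidth at most $\theta$, with at most $s$ values per chance or decision node, can be evaluated in time $O^*(N2^{-c'\sqrt{\log N}})$.*

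**Proof.** A tree decomposition of width at most $\theta$ can be found in linear time (Bodlaender 1996), and inferences then take polynomial time. By duplicating bags, make the tree rooted and binary, and give each visible node its own *home* bag containing it. We may assume that $n$ is large.

Let $T$ consist of the last $j=\lfloor\sqrt n\rfloor$ visible nodes. Mark their homes and all lowest common ancestors of these homes. At most $2j$ bags are marked. Deleting them leaves at most $4j+1$ components. Each component adjoins at most one marked bag above it. It also adjoins at most one below it, since the lowest common ancestor of two such bags would lie in the component.

Some component holds the homes of at least $(n-2j)/(4j+1)$ visible nodes. Let $S$ be these nodes, and let $Y$ be the visible nodes outside $S\cup T$. Let $Z$ be the union of the adjoining marked bags, with $Y$ deleted. The bags that meet a path from $S$ to $T$ form a connected subtree, which must include an adjoining marked bag. We therefore have a split of order $k=s^{2\theta+2}$.

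Apply Theorem 2 with $t=4$ and $\sigma=\min(|\Omega_T|,|\Omega_S|^{1/(5\beta(4))})$. Then $\sigma\ge2^{\Omega(\sqrt n)}$, and $n\ge\log N/\log s$. ∎

Theorem 1 also bounds the piecewise linear functions used in the earlier methods. Counting policies gives a bound on their size that is doubly exponential in the horizon $H$. Counting cells of arrangements stage by stage gives an exponent quadratic in $H$. The exponent is in fact linear, whatever the numerical data.

**Corollary 2. Partially Observed Processes.** *Consider a partially observed Markov decision process with $k\ge2$ states, $A\ge2$ actions, $Q$ observations, additive rewards and horizon $H$. Its optimal value function has at most $(AQ)^{O(Hk\log k)}$ linear pieces. For fixed $k$, its value at a given belief can be computed in time $(AQ)^{H(1-c/(k\log k))}$ times a polynomial in $H$ and the input length, with $c>0$ absolute.*

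**Proof.** On unnormalized beliefs, the value functions satisfy $V_0=0$ and

$$V_j(a)=\max_u\Big\{r_u\cdot a+\sum_oV_{j-1}(K_{u,o}a)\Big\},$$

where $K_{u,o}$ is the matrix of joint transition and observation probabilities under action $u$. Unfolding gives an expression with at most $(AQ)^j$ comparisons and height at most $2j\log A$. With $t=4$, Theorem 1 has $W\le(AQ)^{5j}$ and gives at most $(2W)^{\beta(4)}$ leaves. Every full-dimensional linear piece of $V_j$ agrees with the form at some leaf. Taking $j=H$ proves the first claim.

For the second, convert $V_j$ for $j=\lfloor H/(5\beta(4)+1)\rfloor$, and enumerate the $(AQ)^{H-j}$ earlier histories. The conversion is no more costly than the enumeration, since $5\beta(4)j\le H-j$. ∎

## 5. Limits on Any Algorithm

The *Strong Exponential Time Hypothesis* (SETH) comes from Impagliazzo and Paturi (2001). It asserts that for every $\delta>0$ there is an $r$ such that no algorithm decides the satisfiability of $r$-CNF formulas on $m$ variables in time $O(2^{(1-\delta)m})$.

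Both reductions below use an *averaging chain*, a device from Mauá, de Campos and Zaffalon (2012). Let $p_1,\dots,p_\nu$ be distributions on a common set, each depending on some visible nodes. The hidden node $H_1$ is drawn from $p_1$. For $i>1$, node $H_i$ copies $H_{i-1}$ with probability $1-1/i$, and is otherwise drawn from $p_i$. No visible node will have a hidden predecessor. By induction, the distribution of $H_\nu$ given the visible nodes is $(p_1+\dots+p_\nu)/\nu$.

The first reduction lets chance select a clause, as in Papadimitriou and Tsitsiklis (1987). It stores an entire truth assignment in the $k-1$ coordinates of a belief.

**Theorem 4. Optimality of the Exponent.** *Assume SETH, and fix $k\ge2$, $\delta>0$ and any function $f$. No algorithm computes the maximal expected utility of all regular $k$-state diagrams with three decisions in time $O^*(f(P)N^{1-1/k-\delta})$.*

**Proof.** Put $d=k-1$. Take a formula with $J\ge2$ clauses of exactly $r\ge3$ literals each, allowing repeated literals. Here $r$ is fixed and $J=O(m^r)$. Pad its variables so that $m=dL$, and call them $x_{u,j}$ for $1\le u\le d$ and $0\le j<L$. Write $z_+=\max(z,0)$, and put

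$$X_u=\sum_j2^jx_{u,j},\qquad \Phi(x)=\sum_{u=1}^d\sum_{y=0}^{2^L-1}(X_u-y)_+.$$

We first express each literal through convex functions of the $X_u$. The truth value of a literal is $\varphi(X_u)$ for some $u$, where $\varphi$ is the $j$th binary digit or its complement. For integers $0\le X<2^L$, summing second differences gives

$$\varphi(X)=\varphi(0)+\sum_{y=0}^{2^L-1}c(y)(X-y)_+,$$

with $c(0)=\varphi(1)-\varphi(0)$ and $c(y)=\varphi(y+1)-2\varphi(y)+\varphi(y-1)$ for $y\ge1$. Thus $|c(y)|\le2$.

The value $c(y)$ is determined by digit $j$ of $y$, its lowest digit, and the length of the run of equal digits at its low end. It is therefore constant on each part of a partition of $\{0,1\}^L$ into at most $4L$ subcubes. Adding $2\Phi$ makes all the coefficients nonnegative. With $R=4L+d$, we obtain a representation

$$\varphi(X_u)+2\Phi(x)=\mu+\sum_{\tau=1}^R\omega_\tau\operatorname*{avg}_{y\in Q_\tau}(X_{u_\tau}-y)_+, \tag{4}$$

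where $\mu$ is a constant, the $Q_\tau$ are subcubes, and $\omega_\tau\ge0$. Unused terms have weight zero. The function $(J-1)/J+2\Phi(x)$ has a representation of the same form.

The visible nodes of the diagram are, in order:

1. the $m$ chance bits $x_{u,j}$;
2. a decision $D_1\in\{\text{check},\text{pass}\}$;
3. a chance node $C$ that selects a clause;
4. a decision $D_2$ that selects one of its $r$ literals;
5. a chance node $\tau\in\{1,\dots,R\}$;
6. chance bits $z_0,\dots,z_{L-1}$;
7. a decision $D_3\in\{0,1\}$.

These chance nodes are independent and uniform. The *context* $(D_1,C,D_2,\tau)$ selects term $\tau$ of a representation. This is (4) for the chosen literal if $D_1$ is "check," and the representation of $(J-1)/J+2\Phi$ otherwise. The context thus determines $\mu$, a weight $\omega$, a coordinate $u^*$ and a subcube $Q$. Obtain $y$ from the bits $z_j$ by overwriting the digits fixed by $Q$. Then $y$ is uniform on $Q$, and its digit $y_j$ depends only on $z_j$ and the context.

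Associate a vector $q_i\in\mathbb Z^d$ with each of the $\nu=m+L$ bits. For $x_{u,j}$ it is $2^jx_{u,j}$ times the $u$th unit vector. For $z_j$ it is $-2^jy_j(1,\dots,1)$. Coordinate $u$ of $\sum_iq_i$ is then $X_u-y$.

Let $\eta=1/(k^22^L)$. Build an averaging chain on $\{0,\dots,d\}$ from the distributions

$$p_i(u)=\frac1k+\eta q_{i,u}\quad(1\le u\le d),\qquad p_i(0)=\frac1k-\eta\sum_uq_{i,u}.$$

Take the utility

$$U=\mu+D_3R\omega\,\frac{\nu}{\eta}\Big(\mathbf 1[H_\nu=u^*]-\frac1k\Big).$$

List each $H_i$ immediately after its bit. Every frontier then has at most one hidden node, and its visible part consists of at most the context and one further binary node. This is a $k$-state diagram. Its length and $\kappa$ are polynomial in $m$, and $P=4r$.

Given the visible nodes, the expected utility is $\mu+D_3R\omega(X_{u^*}-y)$. Maximizing over $D_3$ and averaging over $z$ and $\tau$ gives the represented function. After maximizing over $D_2$ and averaging over $C$, checking is worth $2\Phi(x)$ plus the fraction of clauses satisfied by $x$. Passing is worth $2\Phi(x)+(J-1)/J$. The maximal expected utility is therefore

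$$2\,\mathrm E\Phi+\frac{J-1}{J}+\frac{\text{number of satisfying assignments}}{J\,2^m}.$$

Since $\Phi=\sum_uX_u(X_u+1)/2$, we have $\mathrm E\Phi=d(4^L-1)/6$. The maximal expected utility thus decides satisfiability.

Finally, $N=4rJR\,2^{m+L}$, which is $2^{mk/(k-1)}$ times a polynomial. The supposed algorithm would decide satisfiability in time $2^{(1-\delta)m}$ times a polynomial for every $r$, contrary to SETH. ∎

In these diagrams every visible node reaches $v$ directly or through hidden nodes alone. Node removal therefore builds a table of $N$ entries before it can remove $D_3$. Theorem 3(b) takes time $O^*(N^{1-1/k+\varepsilon})$ on the same diagrams.

The second reduction explains why Corollary 1 saves less.

**Theorem 5. Limit for Arbitrary Orders.** *Consider a Boolean circuit of fan-in two with $m$ inputs, $G\ge m$ gates and depth $h\ge1$. In polynomial time one can construct a regular influence diagram with binary chance and decision nodes, treewidth at most 5, and*

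$$\log N=m+O(h\sqrt G\log(2G)),$$

*whose maximal expected utility is zero exactly when the circuit is satisfiable. Consequently, under SETH, such diagrams cannot be evaluated in time $O^*(N^{1-\delta})$ for any fixed $\delta>0$.*

**Proof.** Write the circuit with AND and OR gates over literals. Number its nodes so that the literals $x_i$ and $1-x_i$ are $2i$ and $2i+1$, for $0\le i<m$.

The decision maker first chooses $x$. A token then starts at the output and moves for $2h$ rounds. In an odd round, a decision bit selects a child if the token is on an OR gate. In an even round, an observed uniform bit selects a child if it is on an AND gate. Otherwise the token stays. The circuit is true at $x$ exactly when the decision maker can ensure that the token ends on a true literal.

Each move is a lookup in a constant table. Its address is twice the current node number plus the bit of that round. One final lookup, addressed by the last node number, reads the truth value of the literal. Pad each table to $L^2$ entries of $b$ bits, where $L=O(\sqrt G)$ is even and $b=O(\log(2G))$.

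For each lookup, in a table $\Theta$, introduce bits $e_u,f_j$ and $b$-bit integers $y_j$, for $0\le u,j<L$. All of their bits are decisions made after the last round. Impose the equations

$$\sum_ue_u=1,\qquad\sum_jf_j=1,\qquad L\sum_uu\,e_u+\sum_jj\,f_j=\text{address},$$

$$\sum_j2^{bj}y_j=\sum_ue_u\sum_j2^{bj}\,\Theta[Lu+j].$$

They force $e$ and $f$ to select the addressed row and column, and $y$ to copy that row. The result of the lookup is $\sum_jf_jy_j$. Substitute it into the next address, and require the final result to be 1. The system has a solution exactly when the token ends on a true literal. The total number of visible bits is $\nu=m+O(hLb)$.

Write the equations as $E_1=0,E_2=0,\dots$. Let $\Psi=\sum_iK^iE_i$, where the integer $K$ exceeds the sum of the absolute values of all their coefficients. Then $\Psi=0$ exactly when every equation holds.

The polynomial $\Psi$ is quadratic. Its only products are $f_j$ times a bit of the corresponding $y_j$ and, in the final lookup, $e_u$ times an input in row $u$. Because $L$ is even, each input lies in just one row. The products therefore form disjoint stars. Treat every other bit as a star by itself, and list the bits $z_1,\dots,z_\nu$ star by star. We can write $\Psi=\sum_iq_i$, where $q_i$ depends only on $z_i$ and the center of its star.

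Choose an integer $\Lambda\ge1$ that bounds all the $|q_i|$. Build two conditionally independent averaging chains $H$ and $H'$ on $\{-1,1\}$, with $p_i$ of mean $q_i/\Lambda$. Put $U=-H_\nu H_\nu'$. Given the visible nodes, the expected utility is $-\Psi^2/(\nu\Lambda)^2$. Its maximum over policies is zero exactly when some policy makes $\Psi=0$ for every chance outcome, that is, when the circuit is satisfiable.

The bags $\{H_{i-1},H_i,H'_{i-1},H'_i,z_i,\operatorname{center}(z_i)\}$ form a path decomposition of $\Gamma$ of width at most 5. All numbers have polynomial length.

For the last claim, use the sparsification lemma of Impagliazzo, Paturi and Zane (2001). For fixed $r$ and $\delta'>0$, it writes an $r$-CNF formula as a disjunction of at most $2^{\delta'm}$ such formulas with $O(m)$ clauses each, in time $2^{\delta'm}$ times a polynomial. Each has a circuit with $G=O(m)$ and $h=O(\log m)$, which gives $N=2^{m+o(m)}$. With $\delta'=\delta/2$, the supposed algorithm would contradict SETH. ∎

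For circuits of linear size and logarithmic depth, this construction has $\log N=m+O(\sqrt m\log^2m)$. Replacing $\sqrt{\log N}$ in Corollary 1 by $(\log N)^{1/2+\delta}$ would therefore decide their satisfiability in time $2^{m-\Omega(m^{1/2+\delta})}$. We know of no algorithm that does so.

## 6. Conclusions

A regular influence diagram with a fixed number $k$ of hidden states, and a small visible frontier, can be evaluated exactly without tabulating its histories, even when every observation remains relevant. When $P=N^{o(1)}$, the best exponent of $N$ under SETH is $1-1/k$. For two states it is $1/2$ with no restriction on the decisions.

One gap remains. For $k\ge3$ and unrestricted decisions, we have shown only that the exponent is at most $1-c/(k\log k)$ and, under SETH, at least $1-1/k$. The loss comes from the factor $t^h$ in Theorem 1. That proof makes no use of convexity, which removes the factor when $k=2$.

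These are worst-case results. The constants grow rapidly with $k$, and the storage is comparable to the running time. When old observations become irrelevant, ordinary node removal may cost far less than either $N$ or the bounds given here. The two procedures can be run side by side to obtain the smaller cost.
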